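# Limit points of central paths for general self-concordant barriers in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without strict complementarity, the optimal set of a semidefinite program does not determine the limit point of the central path. We show that no other self-concordant barrier removes this defect. All problems considered are primal and dual strictly feasible and have a nonconstant objective. For $n\ge4$ and every $\nu$-self-concordant barrier on the $n\times n$ positive semidefinite matrices, there are two problems with the same primal and dual optimal sets whose central paths accumulate at points that differ by a factor $1+\Omega(n^2/\nu)$. Conversely, for $\nu\ge n+1$, an explicit barrier places every accumulation point within a factor $1+O(n^2/\nu)$ of the analytic center. A self-concordant function with no finite parameter reaches the analytic center exactly. For every family of barriers with polynomial parameter and convergent paths, computing the limit point is at least as hard as exact semidefinite feasibility, even when both optimal sets are given. For the logarithmic barrier the two problems are polynomial-time equivalent.

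**Key words.** Semidefinite programming, central path, analytic center, self-concordant barrier, computational complexity.

**AMS subject classifications.** 90C22, 90C51, 90C60.

## 1. Introduction

The subject of this paper is the semidefinite program

$$\begin{array}{ll}\underset{X\in\mathcal S^n_+}{\text{minimize}}&\operatorname{trace}(CX)\\ \text{subject to}&\operatorname{trace}(A^{(i)}X)=b_i,\quad i=1,\dots,m,\end{array}\tag{1.1}$$

over the cone $\mathcal S^n_+$ of real symmetric positive semidefinite matrices, together with its dual

$$\begin{array}{ll}\underset{y\in\mathbb R^m,\ S\in\mathcal S^n_+}{\text{maximize}}&b^Ty\\ \text{subject to}&\sum_{i=1}^m y_iA^{(i)}+S=C.\end{array}\tag{1.2}$$

Two assumptions are imposed on every problem of this form.

**Assumption 1.** *The constraint matrices are linearly independent, and (1.1) and (1.2) have feasible points with positive definite $X^0$ and $S^0$.*

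**Assumption 2.** *The objective of (1.1) is not constant on the feasible set.*

The optimal set of (1.1) is then nonempty and compact, and the largest rank $r$ of its elements is less than $n$. All optimal solutions have the form $Q_1UQ_1^T$ for one $n\times r$ matrix $Q_1$ with orthonormal columns. The one that maximizes $\ln\det U$ is the *analytic center* $X^a$. By the dual optimal set we mean the set of optimal matrices $S$.

Following Nesterov and Nemirovskii [16], a *$\nu$-self-concordant barrier* is a convex $C^3$ function $F$ on the interior of the cone that tends to infinity at the boundary and satisfies

$$|D^3F(X)[H,H,H]|\le2\|H\|_X^3,\tag{1.3a}$$

$$|DF(X)[H]|\le\sqrt\nu\,\|H\|_X,\tag{1.3b}$$

where $\|H\|_X^2=D^2F(X)[H,H]$. Its *central path* consists of the minimizers $X(\mu)$, $\mu>0$, of $\operatorname{trace}(CX)+\mu F(X)$ over the feasible set. Throughout, $F$ is a barrier for the cone and does not depend on the problem data. The usual choice is the logarithmic barrier $-\ln\det X$, for which $\nu=n$.

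For a linear program, the logarithmic central path ends at the analytic center; see, e.g., Adler and Monteiro [1]. The same is true for (1.1) under strict complementarity; see Luo, Sturm and Zhang [13]. Goldfarb and Scheinberg [9] asserted it in general. Halická, de Klerk and Roos [10] gave a counterexample, and also proved that the path always converges.

Sporre and Forsgren [19] then showed that the limit minimizes $-\ln\det U+\operatorname{trace}(M_0U^{-1})$ over the optimal set. They pointed out that $M_0$ has to be extracted from the asymptotics of the path, whereas the optimal partition suffices under strict complementarity. Further descriptions of the limit are given by Halická, de Klerk and Roos [11] and, for a special class of problems, by da Cruz Neto, Ferreira and Monteiro [6]. For the algebraic degree, convergence rate and ramification of the path, see Basu and Mohammad-Nezhad [2] and Mohammad-Nezhad, Sampourmahani and Terlaky [14].

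These works concern the logarithmic path and weighted variants of it. Strictly convex functions that extend continuously to the boundary behave better, since their paths end at the minimizer of the function over the optimal set; see da Cruz Neto *et al.* [7]. Such functions, however, lie outside the complexity theory of [16].

Two questions thus remain. Is there a self-concordant barrier whose limit point is determined by the optimal set? If not, can the missing information, such as $M_0$, be computed efficiently from the data? The following quantity makes the first question precise.

**Definition 1.1.** *The* spread *$\rho(F)$ is the infimum of the numbers $\rho\ge1$ with the following property: $X'\preceq\rho X''$ whenever $X'$ and $X''$ are accumulation points, as $\mu\to0^+$, of the central paths of two problems (1.1) with the same optimal set.*

Thus $\rho(F)=1$ means that every path converges to a point that depends only on the optimal set, whether or not that point is the analytic center. We prove four results.

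1. For $n\ge4$, every $\nu$-self-concordant barrier has $\rho(F)\ge1+n^2/(32\nu)$. No symmetry, homogeneity or algebraicity of $F$ is assumed (Theorem 2.1).
2. For $n\ge4$ and $\nu\ge n+1$, an explicit barrier has $\rho(F)\le(1+3n^2/\nu)^2$. If (1.3b) is dropped and (1.3a) is kept, convergence to the analytic center can be restored for all problems (Theorem 3.1 and Corollary 3.1).
3. For every family of barriers with polynomial parameter and convergent paths, exact semidefinite feasibility reduces to computing limit points of problems whose optimal sets are known. For the logarithmic barrier there is also a converse reduction (Theorems 4.1 and 4.2).
4. A proper semialgebraic cone $\mathcal K$ is polyhedral if and only if $\mathcal K\times\mathcal K\times\mathbb R_+$ has a self-concordant barrier whose limit points are determined by the optimal set (Theorem 5.1).

We know of no earlier result of this kind for general self-concordant barriers. After the notation, Section 1.2 shows the mechanism on a small example. Sections 2–5 prove the four results in turn, and Section 6 discusses their scope.

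### 1.1. Notation

We write $X\preceq Y$ if $Y-X$ is positive semidefinite, $X\succ0$ if $X$ is positive definite, and $\oplus$ for block diagonal composition. Entries of a matrix $X$ are written $x_{ij}$. The vector of ones is $\mathbf 1$, the coordinate vectors are $e_i$, and $e_0=0$. For $s\ge0$, let $\omega(s)=s-\ln(1+s)$. This function is increasing, and $\omega(s)\ge s^2/4$ for $s\le1$.

### 1.2. An illustrative example

A stripped-down version of the example in [10] is

$$\begin{array}{ll}\text{minimize}&v\\ \text{subject to}&d_1+d_2=1,\quad\begin{pmatrix}d_1&0&z&0\\0&d_2&0&0\\z&0&v&0\\0&0&0&z\end{pmatrix}\succeq0.\end{array}\tag{1.4}$$

The optimal solutions have $v=z=0$, and the analytic center has $d=(1/2,1/2)$. Maximizing the determinant $(d_1v-z^2)d_2z$ over $z$ leaves a constant multiple of $(d_1v)^{3/2}d_2$. Hence $d=(3/5,2/5)$ along the logarithmic path. If the off-diagonal $z$ is moved from position $(1,3)$ to position $(2,3)$, the optimal set is unchanged, but the path has $d=(2/5,3/5)$.

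Another barrier could try to compensate by reacting to the position of the off-diagonal entry. We shall see that this can change the optimal barrier value by only a bounded amount. In contrast, the effect of the diagonal entry $z$ grows without bound when the constraint $d_1+d_2=1$ is tilted.

## 2. Derivation of a lower bound for all barriers

In this section $F$ is an arbitrary $\nu$-self-concordant barrier for $\mathcal S^n_+$. The argument has three steps. We embed (1.4) in a family of problems, identify their central points with normalized gradients of value functions, and compare these functions along a level set of one of them.

The following facts are standard; see [16, Chap. 2] and Nesterov [15, Chap. 5]. For $X\succ0$,

$$X+H\succ0\quad\text{if }\|H\|_X<1,\tag{2.1a}$$

$$DF(X)[Y-X]\le\nu\quad\text{if }Y\succeq0,\tag{2.1b}$$

$$-DF(X)[H]\ge\|H\|_X\quad\text{if }H\succeq0,\tag{2.1c}$$

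$$F(Y)\ge F(X)+DF(X)[Y-X]+\omega(\|Y-X\|_X)\quad\text{if }Y\succ0.\tag{2.1d}$$

Property (2.1a) does not require (1.3b), and it implies that the Hessian is positive definite. By (2.1c), $F$ is decreasing with respect to $\preceq$. Integrating (2.1b), with $Y=0$, along a ray therefore gives

$$F(Y)\le F(X)+\nu\ln(1/\theta)\quad\text{if }Y\succeq\theta X,\ 0<\theta\le1.\tag{2.2}$$

Since diagonal entries are nonnegative on the cone, (2.1a) and (2.1c) also give

$$|h_{jj}|\le x_{jj}\|H\|_X\qquad\text{and}\qquad-DF(X)[x_{jj}e_je_j^T]\ge1.\tag{2.3}$$

The second inequality is the one behind the lower bounds on $\nu$ in [16].

By (2.2), $F$ decreases at most logarithmically as $\|X\|\to\infty$, while the objective grows linearly on the feasible set. Hence $X(\mu)$ exists, is unique and is continuous in $\mu$. By (2.1b), its objective value is within $\nu\mu$ of the optimum.

The family of problems contains an extra block, which is needed only in Section 4.

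**Definition 2.1.** *Let $z(\xi)$ be a linear function of a vector $\xi$. Let $G(v,\xi)$ be a symmetric matrix, possibly of order zero, that is affine in $(v,\xi)$. The pair $(z,G)$ is a* tail *if*

*(a) $G(v,0)\succeq0$ for $v\ge0$, and for each $v>0$ some $\xi$ has $z(\xi)>0$ and $G(v,\xi)\succ0$;*

*(b) for each $c>0$, the set of $(v,\xi)$ with $0\le v\le c$, $0\le z(\xi)\le c$ and $G(v,\xi)\succeq0$ is bounded.*

*The tail is* active *if some $\xi^*$ satisfies $z(\xi^*)=1$ and $G(v,\xi+\xi^*)\succeq G(v,\xi)$ for all $(v,\xi)$.*

The *trivial tail* has scalar $\xi$, $z(\xi)=\xi$ and no block $G$. It is active.

Fix a tail and integers $p\ge2$ and $k\ge1$. For $d\in\mathbb R^p$ and $i=0,\dots,p$, put

$$X_i(d,v,\xi)=\begin{pmatrix}\operatorname{diag}(d)&ze_i\\ze_i^T&v\end{pmatrix}\oplus zI_k\oplus G(v,\xi),\qquad z=z(\xi),\tag{2.4}$$

and let $n$ be the order of this matrix. For $u\in\mathbb R^p$ and $i=1,\dots,p$, let $P_i(u)$ be the problem

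$$\begin{array}{ll}\text{minimize}&v\\ \text{subject to}&\sum_{j=1}^p\exp(u_j)\,d_j=1,\quad X_i(d,v,\xi)\succeq0.\end{array}\tag{2.5}$$

We call the numbers $\exp(u_j)d_j$ the *shares* of a feasible point. They sum to one.

Two inequalities are used repeatedly. Since $G(v,\theta\xi)=\theta G(v,\xi)+(1-\theta)G(v,0)$,

$$X_i(d',v,\theta\xi)\succeq\theta X_i(d,v,\xi)\quad\text{if }d'\ge\theta d,\ v\ge0,\ 0<\theta\le1.\tag{2.6}$$

Inspection of one $2\times2$ submatrix shows that, at a common argument and for $\epsilon\ge0$,

$$(1-\epsilon)X_0\preceq X_i\preceq(1+\epsilon)X_0\quad\text{if }X_0\succeq0,\ z^2\le\epsilon^2d_iv.\tag{2.7}$$

**Lemma 2.1.** *Each $P_i(u)$ can be written in the form (1.1) so that Assumptions 1 and 2 hold, and its optimal set does not depend on $i$. For $t>0$, $F$ has a unique minimizer $X^i(u,t)$ among the feasible matrices with $v=t$. The accumulation points of $X^i(u,t)$ as $t\to0^+$ are those of the central path.*

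**Proof.** Given $t>0$, take any $d>0$ that satisfies the equation in (2.5), and a small positive multiple of the vector $\xi$ from Definition 2.1(a). This gives a positive definite feasible matrix with $v=t$. The choice $v=0$, $\xi=0$ shows that the optimal value is zero. Every optimal solution has $z=0$, and then $X_i$ does not depend on $i$.

By Definition 2.1(b), the sublevel sets of the objective are bounded. This is equivalent to strict feasibility of the dual, and it also gives the existence of $X^i(u,t)$.

The central point $X(\mu)$ equals $X^i(u,t)$ when $t$ is its objective value. That value is positive, is continuous in $\mu$ and tends to zero with $\mu$. The last claim follows from the intermediate value theorem. ∎

Let $V_i(u,t)=F(X^i(u,t))$, and let $\pi^i(u,t)$ be the vector of shares of $X^i(u,t)$. The first part of the next lemma is Roy's identity [18] from consumer theory, with $-F$ as the utility.

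**Lemma 2.2.** *The function $V_i$ is continuously differentiable in $u$, and there is a multiplier $\lambda_i=\lambda_i(u,t)$ such that*

$$\frac{\partial V_i}{\partial u_j}=\lambda_i\pi^i_j\ge1,\qquad p\le\lambda_i\le\nu.\tag{2.8}$$

*In particular, $\pi^i_j\ge1/\nu$. If a feasible matrix $Y\succ0$ with $v=t$ has $F(Y)\le V_i(u,t)+\epsilon$, then each of its shares is within $\omega^{-1}(\epsilon)$ of the corresponding entry of $\pi^i(u,t)$. Furthermore,*

$$\|\pi^i(u,t)-\pi^i(u',t)\|_\infty\le\omega^{-1}(2\nu\|u-u'\|_\infty).\tag{2.9}$$

**Proof.** The map $(d,\xi)\mapsto X_i(d,t,\xi)$ is injective by Definition 2.1(b). Hence $F$ has a positive definite Hessian in these variables. The optimality conditions at $X=X^i(u,t)$ are

$$\partial F/\partial d_j=-\lambda_i\exp(u_j),\qquad\nabla_\xi F=0.$$

The implicit function theorem shows that their solution is continuously differentiable in $u$. Differentiating the Lagrangian gives $\partial V_i/\partial u_j=\lambda_i\pi^i_j$.

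By (2.3), $\lambda_i\pi^i_j=-d_j\,\partial F/\partial d_j\ge1$, and summation gives $\lambda_i\ge p$. The optimality conditions and (2.1b) give

$$\lambda_i=DF(X)[X_i(0,t,0)-X]\le\nu.$$

For $Y$ as in the statement, $DF(X)[Y-X]=0$. Thus (2.1d) gives $\|Y-X\|_X\le\omega^{-1}(\epsilon)$, and the claim about the shares follows from (2.3).

Finally, let $h=\|u-u'\|_\infty$ and $X^i(u',t)=X_i(d',t,\xi')$. Put $d''_j=\exp(u'_j-u_j)d'_j$ and $Y=X_i(d'',t,\exp(-h)\xi')$. By (2.6), $Y\succeq\exp(-h)X^i(u',t)$. Hence $Y$ is feasible for $P_i(u)$, with shares $\pi^i(u',t)$. By (2.2) and (2.8),

$$F(Y)\le V_i(u',t)+\nu h\le V_i(u,t)+2\nu h,$$

which proves (2.9). ∎

We next compare two positions of the off-diagonal entry. It is essential that the constant $\Gamma$ below depends on neither $u$ nor $t$.

**Lemma 2.3.** *Let the tail be active, and let $\Gamma=\nu\ln(8p)$. If $u_i\ge u_j$, then*

$$V_j(u,t)\le V_i(u,t)-\frac k2(u_i-u_j)+\Gamma.$$

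**Proof.** Write $X^i(u,t)=X_i(d,t,\xi)$ and $z=z(\xi)$. Let $a_l=\exp(-u_l)$ and $\theta=1/(2p)$. Then $d\le a$ and $z^2\le d_it\le a_it$. By (2.6), and by (2.7) with $\epsilon=1$,

$$X_0(a/p,t,\theta\xi)\succeq\theta X_0(d,t,\xi)\succeq\tfrac\theta2X^i(u,t).$$

Hence $F$ is at most $V_i+\nu\ln(4p)$ at the matrix on the left.

Let $\kappa=\exp((u_i-u_j)/2)$ and $\xi_s=\theta\xi+(s-1)\theta z\xi^*$ for $1\le s\le\kappa$. Then $z(\xi_s)=s\theta z$, and $G(t,\xi_s)$ is nondecreasing in $s$. Apply (2.3) to each of the $k$ diagonal entries $z(\xi_s)$, and (2.1c) to the block $G$. This gives

$$\frac{d}{ds}F(X_0(a/p,t,\xi_s))\le-\frac ks.$$

Thus $F$ decreases by at least $k\ln\kappa$ between $s=1$ and $s=\kappa$.

At the endpoint,

$$z(\xi_\kappa)^2\le\kappa^2\theta^2a_it=\theta^2a_jt\le\tfrac14(a_j/p)t.$$

By (2.7), $X_j(a/p,t,\xi_\kappa)\succeq\frac12X_0(a/p,t,\xi_\kappa)$. The matrix on the left is therefore feasible for $P_j(u)$. By (2.2), its barrier value is at most $V_i+\nu\ln(4p)-k\ln\kappa+\nu\ln2$. ∎

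If the shares in two of the problems agreed for all $u$, their value functions would have the same level sets. Lemma 2.3 rules this out, and the next lemma quantifies the discrepancy.

**Lemma 2.4.** *Let the tail be active, and let $T>4\Gamma/k$. For every $t>0$ there are $i\in\{1,\dots,p-1\}$ and $u\in[-T,T]^p$ such that*

$$\frac{\pi^i_i(u,t)}{\pi^p_i(u,t)}\ge1+\frac{p-1}{\nu}\left(\frac k2-\frac{2\Gamma}{T}\right).\tag{2.10}$$

**Proof.** We fix $t$ and omit it from the notation. By (2.8), the derivative of $V_p$ in the direction $\mathbf 1$ is at least $p$. Hence, for every $x\in\mathbb R^p$, there is a unique number $g(x)$ such that

$$V_p(u(x))=V_p(0),\qquad u(x)=x-g(x)\mathbf 1.$$

Implicit differentiation gives $\partial g/\partial x_j=\pi^p_j(u(x))>0$. Also $g(0)=0$ and $g(T\mathbf 1)=T$. It follows that $u(x)\in[-T,T]^p$ for $x\in[0,T]^p$.

Let $x^l=T(e_1+\dots+e_l)$, with $x^0=0$. The increments $g(x^l)-g(x^{l-1})$, $l=1,\dots,p$, are positive and sum to $T$. Choose $i\le p-1$ whose increment is at most $T/(p-1)$. Along the curve $u(x^{i-1}+se_i)$, $0\le s\le T$, we then have

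$$\int_0^T\pi^p_i\,ds\le\frac T{p-1}\qquad\text{and}\qquad\frac{dV_i}{ds}=\lambda_i(\pi^i_i-\pi^p_i).$$

The function $V_p$ is constant on this curve. At its start $u_i=u_p$, so Lemma 2.3 gives $V_i\le V_p+\Gamma$. At its end $u_i-u_p=T$, so $V_i\ge V_p+kT/2-\Gamma$. Therefore

$$\int_0^T\lambda_i(\pi^i_i-\pi^p_i)\,ds\ge\frac{kT}2-2\Gamma>0.$$

Let $\rho$ be the maximum of $\pi^i_i/\pi^p_i$ on the curve. Then $\rho>1$, and the last integral is at most $\nu(\rho-1)T/(p-1)$. This is (2.10). ∎

It remains to let $t$ tend to zero.

**Theorem 2.1.** *Let $n\ge4$, and let $F$ be any $\nu$-self-concordant barrier for $\mathcal S^n_+$. Then*

$$\rho(F)\ge1+\frac{\lfloor(n-2)^2/4\rfloor}{2\nu}\ge1+\frac{n^2}{32\nu}.$$

*The bound remains valid if the two problems in Definition 1.1 must also have the same matrix $C$ and the same dual optimal set.*

**Proof.** Use the trivial tail with $p-1=\lfloor(n-2)/2\rfloor$ and $k=\lceil(n-2)/2\rceil$. The matrices (2.4) then have order $n$, and $(p-1)k=\lfloor(n-2)^2/4\rfloor\ge n^2/16$.

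Fix $T>4\Gamma/k$, and apply Lemma 2.4 along a sequence $t_l\to0$ to obtain indices $i_l$ and vectors $u^l$. After passing to a subsequence, $i_l=i$ is constant, $u^l\to u$, and $X^i(u,t_l)$ and $X^p(u,t_l)$ converge to matrices $X'$ and $X''$. By Lemma 2.1, these are accumulation points of the central paths of $P_i(u)$ and $P_p(u)$, and the two problems have the same optimal set.

By (2.9), replacing $u^l$ by $u$ changes the shares by $o(1)$. All shares are at least $1/\nu$. Hence $x'_{ii}/x''_{ii}$ is at least the right-hand side of (2.10). Letting $T\to\infty$ proves the bound.

Both problems have $C=e_{p+1}e_{p+1}^T$. A matrix $S\succeq0$ is dual optimal exactly when $\operatorname{trace}(SX)=v$ on the affine space of the primal problem. In $P_j(u)$, fix a feasible $d>0$, take $z=\sqrt{d_jv}/2$, and let $v\to0$. By (2.7), $\operatorname{trace}(SX_0)\le2v$. This forces every diagonal entry of $S$ except entry $p+1$ to vanish. Thus $S=C$ is the only dual optimal matrix in either problem. ∎

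The restriction $n\ge4$ is necessary. Dual optimal matrices are nonzero by Assumption 2, so for $n\le3$ a failure of strict complementarity forces $r\le1$. The optimal set is then a single point, since two distinct points would generate an entire optimal ray. Hence the logarithmic barrier has spread one for $n\le3$.

## 3. Barriers that approach the analytic center

To weaken the influence of the vanishing eigenvalues, we give extra weight to the others. We do so by adding terms $-\ln\det(X+\sigma I)$, where $\sigma$ tends to zero more slowly than every vanishing eigenvalue. Steering a central path by redundant constraints is familiar from linear programming; see, e.g., Deza, Nematollahi and Terlaky [8]. Here the shift $\sigma$ must be generated by $X$ itself.

**Definition 3.1.** *Let $\gamma_j=2^{-n-j}$. For $X\succ0$ and $0<\tau<\lambda_{\min}(X)$, put*

$$\Phi(X,\tau)=-\ln\det(X-\tau I)-\ln\tau-\sum_j\ln\det(c_jX+\tau^{\gamma_j}I).$$

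*For a positive integer $K$, let $F_K(X)=\min_\tau\Phi(X,\tau)$, where the sum is over $1\le j\le K-1$ and $c_j=1$. Define $F_\infty$ in the same way, with the sum over all $j\ge1$ and $c_j=2^{-j}$.*

In the infinite sum, term $j$ and each of its derivatives are $O(2^{-j})$, locally uniformly. Termwise differentiation is therefore permitted. The next lemma is an instance of the barrier calculus in [16, Chap. 5]. We include the computation so that the infinite sum is covered.

**Lemma 3.1.** *The function $F_K$ is a $(Kn+1)$-self-concordant barrier for $\mathcal S^n_+$. The function $F_\infty$ is smooth and convex, tends to infinity at the boundary, and satisfies (1.3a).*

**Proof.** Let $\Psi=\Phi+\ln\det(X-\tau I)$ and $Z_j=c_jX+\tau^{\gamma_j}I$. Let primes denote derivatives along a line with direction $(H,\tau h)$. Put

$$P_j=Z_j^{-1/2}Z_j'Z_j^{-1/2},\qquad R_j=-Z_j^{-1/2}Z_j''Z_j^{-1/2}\succeq0.$$

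Since $Z_j'''=-(2-\gamma_j)hZ_j''$,

$$\begin{aligned}\Psi'&=-h-\sum_j\operatorname{trace}P_j,\\ \Psi''&=h^2+\sum_j\operatorname{trace}(P_j^2+R_j),\\ \Psi'''&=-2h^3-\sum_j\operatorname{trace}\big(2P_j^3+3P_jR_j+(2-\gamma_j)hR_j\big).\end{aligned}$$

With $\alpha=(\sum_j\operatorname{trace}P_j^2)^{1/2}$ and $\beta=\sum_j\operatorname{trace}R_j$, we obtain

$$|\Psi'''|\le2\alpha^3+2|h|^3+3(\alpha+|h|)\beta=3(\alpha+|h|)\Psi''-(\alpha+|h|)^3\le2(\Psi'')^{3/2}.$$

For finite $K$, the Cauchy–Schwarz inequality gives $(\Psi')^2\le((K-1)n+1)\Psi''$. Adding $-\ln\det(X-\tau I)$ preserves (1.3a) and adds $n$ to the parameter.

The function $\Phi(X,\cdot)$ has a positive second derivative and tends to infinity at both ends of its interval. Its minimizer $\tau(X)$ is therefore smooth in $X$. On the graph of $\tau(\cdot)$, both $\partial\Phi/\partial\tau$ and its derivative along the graph vanish. By the chain rule, the first three derivatives of $\min_\tau\Phi$ in a direction $H$ equal those of $\Phi$ in the direction $(H,D\tau(X)[H])$. The inequalities thus carry over.

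If $X$ approaches a singular matrix, then $-\ln\tau\to\infty$, while the rest of $\Phi$ is bounded below. ∎

For the remainder of this section, $F$ is $F_K$ or $F_\infty$, $\tau=\tau(X)$ and $\sigma_j=\tau^{\gamma_j}/c_j$. Then

$$-\nabla F(X)=(X-\tau I)^{-1}+\sum_j(X+\sigma_jI)^{-1}.\tag{3.1}$$

Stationarity in $\tau$, together with $n\sum_j\gamma_j\le1$, gives

$$\tau\operatorname{trace}(X-\tau I)^{-1}=1+\sum_j\gamma_j\sigma_j\operatorname{trace}(X+\sigma_jI)^{-1}\in[1,2].\tag{3.2}$$

Consequently,

$$\vartheta(X):=-\operatorname{trace}(X\nabla F(X))\le n+2+\sum_j\operatorname{trace}\big(X(X+\sigma_jI)^{-1}\big).\tag{3.3}$$

For $F_K$, the quantity $\vartheta$ is bounded. For $F_\infty$, we have $\sigma_j\ge2^{j-1}$ whenever $2^j\ge\log_2(2+1/\tau)$. Hence $\vartheta=O(\ln\ln(16+1/\tau))$ on bounded sets in both cases.

The central path of $F_\infty$ exists as well. With $R=2+\operatorname{trace}X$, we have $Z_j\preceq R^{\gamma_j}(1+2^{-j}R)I$, so that $F_\infty(X)\ge-O(\ln^2R)$, while the objective grows linearly.

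We use the error bound of Sturm [20] in the following form. For feasible $X$ in a bounded set, the distance to the optimal set is $O(\delta^{2^{1-n}})$, where $\delta$ is the excess of $\operatorname{trace}(CX)$ over the optimal value.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold. As $\mu\to0^+$, the central path $X=X(\mu)$ is bounded and approaches the optimal set. Moreover, $\tau\to0$, $\mu=O(\tau)$, and*

$$\operatorname{trace}\big(X(X+\sigma_jI)^{-1}\big)\le r+o(1)\quad\text{uniformly in }j.$$

**Proof.** The objective value along the path is nondecreasing in $\mu$, so $X$ is bounded for $\mu\le1$. In particular, $\vartheta=O(\tau^{-1/4})$. The matrix $S=-\mu\nabla F(X)$ is dual feasible, and $\operatorname{trace}(XS)=\mu\vartheta$. By (3.1) and (3.2),

$$\lambda_{\min}(X^0)\frac\mu\tau\le\operatorname{trace}(X^0S)=\mu\vartheta+\operatorname{trace}(C(X^0-X))=\mu\vartheta+O(1).$$

When $\tau$ is below a fixed threshold, $\mu\vartheta$ is at most half the left-hand side. Above that threshold, $\mu/\tau$ is bounded because $\mu\le1$. Thus $\mu=O(\tau)$, and the duality gap $\mu\vartheta$ is $O(\mu^{3/4})$.

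By the error bound, the distance to the optimal set is $O(\mu^{2^{-n}})$. Optimal matrices have rank at most $r<n$. Hence the $n-r$ smallest eigenvalues of $X$ tend to zero and are $O(\tau^{2^{-n}})$. It follows that $\tau\to0$.

For $\tau\le1$, every $\sigma_j$ is at least $\tau^{2^{-n-1}}$. These $n-r$ eigenvalues therefore contribute $o(1)$ to the trace, uniformly in $j$. Each of the other eigenvalues contributes at most one. ∎

The next lemma converts an approximate optimality condition for the analytic center into a distance bound. Write $X^a=Q_1U^aQ_1^T$.

**Lemma 3.3.** *Let $r\ge1$ and $\eta\ge0$, and let $Q_1UQ_1^T$ be optimal with $U\succ0$. Suppose that $\operatorname{trace}(U^{-1}W)\le r+\eta$ for every optimal $Q_1WQ_1^T$. Then*

$$(1+\eta)^{-1}U^a\preceq U\preceq(1+\eta)U^a.$$

**Proof.** Let $\alpha_1\le\dots\le\alpha_r$ be the eigenvalues of $U^{-1}U^a$. Optimality of $U^a$ gives $\operatorname{trace}((U^a)^{-1}U)=r$, that is, $\sum_l1/\alpha_l=r$. If $\alpha_1\ge1$, it follows that $U=U^a$.

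Otherwise, $W=U+(U^a-U)/(1-\alpha_1)$ is positive semidefinite. It is an affine combination of $U$ and $U^a$, so it represents an optimal solution. The hypothesis gives

$$\sum_l\frac{(\alpha_l-1)^2}{\alpha_l}=\sum_l(\alpha_l-1)\le\eta(1-\alpha_1).$$

The term $l=1$ yields $\alpha_1\ge1/(1+\eta)$. The term $l=r$ then yields $(\alpha_r-1)^2/\alpha_r\le\eta^2/(1+\eta)$, and hence $\alpha_r\le1+\eta$. ∎

**Theorem 3.1.** *Let Assumptions 1 and 2 hold. Every accumulation point $\bar X$ of the central path of $F_K$ satisfies*

$$\Big(1+\frac{n+1}K\Big)^{-1}X^a\preceq\bar X\preceq\Big(1+\frac{n+1}K\Big)X^a.$$

*The central path of $F_\infty$ converges to $X^a$.*

**Proof.** By Lemma 3.2, every accumulation point $\bar X=Q_1UQ_1^T$ is optimal. If $r=0$ there is nothing more to prove, so let $r\ge1$.

For any optimal $Y=Q_1WQ_1^T$ and $X=X(\mu)$,

$$-\mu DF(X)[Y-X]=\operatorname{trace}(C(Y-X))\le0.$$

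By (3.1) and (3.3), this implies

$$\operatorname{trace}\big(Y(X-\tau I)^{-1}\big)+\sum_j\operatorname{trace}\big(Y(X+\sigma_jI)^{-1}\big)\le n+2+\sum_j\operatorname{trace}\big(X(X+\sigma_jI)^{-1}\big).\tag{3.4}$$

Fix $\epsilon>0$. For $F_K$, eventually $\sigma_j\le\epsilon$ for all $j$. Each of the $K$ terms on the left of (3.4) is then at least $\operatorname{trace}(Y(X+\epsilon I)^{-1})$. Passing to the limit with Lemma 3.2 gives

$$\operatorname{trace}\big(W(U+\epsilon I)^{-1}\big)\le\frac{n+2+(K-1)r}K\le r+\eta,\qquad\eta=\frac{n+1}K.$$

For $F_\infty$, let $N$ be the number of indices with $\sigma_j\le\epsilon$. Then $N\to\infty$ as $\tau\to0$. Since $\sigma_{j+1}\ge2\sigma_j$ for $\tau\le1$, the other indices contribute at most $2\operatorname{trace}(X)/\epsilon$ to the right of (3.4). Hence

$$N\operatorname{trace}\big(Y(X+\epsilon I)^{-1}\big)\le n+2+N(r+o(1))+2\operatorname{trace}(X)/\epsilon.$$

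Dividing by $N$ and passing to the limit gives the same bound with $\eta=0$.

Now let $\epsilon\to0$. The choice $W=U^a$ shows that $U\succ0$, and then $\operatorname{trace}(U^{-1}W)\le r+\eta$ for all optimal $Q_1WQ_1^T$. Lemma 3.3 completes the proof. ∎

**Corollary 3.1.** *Let $n\ge4$ and $\nu\ge n+1$. Then*

$$1+\frac{n^2}{32\nu}\le\inf_F\rho(F)\le\Big(1+\frac{3n^2}\nu\Big)^2,$$

*where the infimum is over all $\nu$-self-concordant barriers for $\mathcal S^n_+$.*

**Proof.** The lower bound is Theorem 2.1. For the upper bound, take $K=\lfloor(\nu-1)/n\rfloor$. Then $Kn+1\le\nu\le K(2n+1)$, so that $(n+1)/K\le3n^2/\nu$. Two problems with the same optimal set have the same analytic center, and Theorem 3.1 applies to both. ∎

Thus, for $n\ge4$ and $0<\epsilon\le1$, the least parameter that permits spread $1+\epsilon$ is $\Theta(n^2/\epsilon)$.

For $n\ge4$, Theorem 2.1 shows that $F_\infty$ has no finite parameter. The failure is mild, however. By (2.1a), $-\|H\|_XX\preceq H\preceq\|H\|_XX$, and therefore $|DF(X)[H]|\le\vartheta(X)\|H\|_X$. Along the central path of a fixed problem, (1.3b) thus holds with $\sqrt\nu$ replaced by $O(\ln\ln(1/\mu))$.

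## 4. The complexity of the limit point

*Semidefinite feasibility* is the problem of deciding, for rational symmetric matrices $D_0,\dots,D_l$, whether

$$D_0+\sum_{j=1}^l\zeta_jD_j\succeq0\tag{4.1}$$

has a real solution. It is not known to be solvable in polynomial time; see Ramana [17]. Tarasov and Vyalyi [21] showed that it is at least as hard as comparing numbers given by arithmetic circuits. Bodirsky, Loho and Skomra [5] showed that it is at least as hard as solving simple stochastic games.

We need one consequence of quantifier elimination [3, Thm. 14.16] and Cauchy's bound on the roots of a polynomial.

**(Q)** *Consider subsets of $\mathbb R$ defined by first-order formulas of length at most $L$, with integer coefficients, bounded degree and a bounded number of quantifier blocks. There is a polynomial $P$, depending only on the two bounds, such that every nonzero boundary point has absolute value between $2^{-2^{P(L)}}$ and $2^{2^{P(L)}}$.*

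Positive semidefiniteness is expressed in such formulas by a factorization $RR^T$. We first make (4.1) homogeneous, using the standard device of repeated squaring.

**Lemma 4.1.** *From (4.1) one can construct, in polynomial time, an injective linear map $x\mapsto B(x)$ into the symmetric matrices, with rational coefficients, such that $B(x)\succeq0$ has a nonzero solution if and only if (4.1) is feasible.*

**Proof.** Apply (Q) to the set of radii of cubes centered at the origin that contain a solution. This gives a polynomially bounded $q\ge1$ such that (4.1), if feasible, has a solution with $\|\zeta\|_\infty\le2^{2^q}$.

Let $x=(\zeta,s,c_1,\dots,c_q)$ and $c_0=s/2$. Let $B(x)$ have the diagonal blocks

$$c_qD_0+\sum_j\zeta_jD_j,\qquad s\pm\zeta_j,\qquad s-c_i,\qquad\begin{pmatrix}s&c_{i-1}\\c_{i-1}&c_i\end{pmatrix},$$

for $j=1,\dots,l$ and $i=1,\dots,q$. This map is injective.

Suppose that $B(x)\succeq0$. If $s=0$, then $x=0$. If $s>0$, then every $c_i$ is positive, and $\zeta/c_q$ solves (4.1). Conversely, take $s=1$ and $c_i=2^{-2^i}$, and multiply a solution of (4.1) with the above bound by $c_q$. ∎

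From now on, $p=2$ and $k=1$. With $\xi=(w_1,w_2,x)$, define

$$G(v,\xi)=\begin{pmatrix}1&w_1\\w_1&v\end{pmatrix}\oplus\begin{pmatrix}w_1&w_2\\w_2&v\end{pmatrix}\oplus\big(B(x)+w_2I\big),\qquad z(\xi)=\operatorname{trace}\big(B(x)+w_2I\big).\tag{4.2}$$

The first two blocks force $|w_2|\le v^{3/4}$. This scale is large enough to hide $B$ from the dual optimal set. It is also small enough that $z$ reaches the order $\sqrt v$ only if (4.1) is feasible.

**Lemma 4.2.** *The pair (4.2) is a tail. The optimal set of $P_i(u)$ is the segment*

$$\{\operatorname{diag}(d_1,d_2,0,0,1,0,\dots,0):\ d\ge0,\ \exp(u_1)d_1+\exp(u_2)d_2=1\}.$$

*The dual optimal set consists of the positive semidefinite matrices of trace one that are supported on the three rows and columns in which $v$ appears. If (4.1) is feasible, the tail is active. If (4.1) is infeasible, then $\pi^1(u,t)-\pi^2(u,t)\to0$ as $t\to0^+$, for every $u$ and every self-concordant barrier.*

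**Proof.** Clearly $G(v,0)\succeq0$ for $v\ge0$. For $v>0$, the choice

$$w_1=v^{1/2}/2,\qquad w_2=v^{3/4}/2,\qquad x=0\tag{4.3}$$

gives $G\succ0$ and $z>0$. If $G\succeq0$, then a bound on $v$ bounds $w_1$ and $w_2$. A bound on $z$ then bounds $B(x)$, and hence $x$. Thus (4.2) is a tail.

At a feasible point with $v=0$ we have $w_1=w_2=z=0$, and so $B(x)=0$. This gives the primal optimal set.

For the dual, fix a feasible $d>0$, use (4.3), and let $v\to0$. Eventually $X_i$ dominates a quarter of its diagonal part. All its diagonal entries except the three equal to $v$ are of larger order than $v$. The identity $\operatorname{trace}(SX_i)=v$ therefore confines a dual optimal $S$ to those three rows and columns. The corresponding submatrix of $X_i$ is always $vI_3$, which gives the stated description.

If (4.1) is feasible, choose $x^*$ with $B(x^*)\succeq0$ and $\operatorname{trace}B(x^*)=1$. Then $\xi^*=(0,0,x^*)$ shows that the tail is active.

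If (4.1) is infeasible, compactness gives $c>0$ with $\lambda_{\min}(B(x))\le-c\|x\|$ for all $x$. Every feasible point with $v=t$ then has $\|x\|\le w_2/c$, so that $z=O(t^{3/4})$. Write $X^1(u,t)=X_1(d,t,\xi)$. By Lemma 2.2, $d_1$ and $d_2$ are bounded away from zero. Hence (2.7) holds for both indices, with $\epsilon\to0$. For small $t$, the matrix $X_2(d,t,\xi)$ is thus feasible for $P_2(u)$, and (2.2) gives

$$V_2\le F(X_2(d,t,\xi))\le V_1+o(1).$$

Interchanging the indices gives $V_1\le V_2+o(1)$. Therefore $X_2(d,t,\xi)$, whose shares are $\pi^1$, has barrier value $V_2+o(1)$. Lemma 2.2 gives the last claim. ∎

The following theorem assumes that central paths converge. This holds whenever $\nabla F$ is semialgebraic, since a bounded semialgebraic curve has a limit. In particular, it holds for the logarithmic barrier and for $F_K$.

**Theorem 4.1.** *For each $n$, let $F^{(n)}$ be a self-concordant barrier for $\mathcal S^n_+$ whose central paths converge, with parameter bounded by a fixed polynomial in $n$. Consider an oracle that, given a rational problem (1.1) satisfying Assumptions 1 and 2 and an integer $L$ in unary, returns the entries of the limit point with error at most $2^{-L}$. Then semidefinite feasibility can be decided in polynomial time with this oracle. The queries can be chosen in advance, and in each of them the primal and dual optimal sets are explicitly known.*

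**Proof.** Construct (4.2). Let $\nu$ be a polynomially bounded integer that bounds the parameter for the resulting order $n$. Put $T=24\nu$ and $q=2048\nu^5$. Let $\mathcal U$ be the grid of vectors $u\in\mathbb R^2$ with

$$\exp(u_j)=(1+1/q)^{l_j},\qquad l_j\in\mathbb Z,\quad|l_j|\le2qT.$$

The grid has polynomially many points, and the problems $P_1(u)$ and $P_2(u)$, $u\in\mathcal U$, have rational data of polynomial length. Every point of $[-T,T]^2$ is within $1/q$ of the grid in the maximum norm.

If (4.1) is infeasible, Lemma 4.2 shows that $P_1(u)$ and $P_2(u)$ have the same limiting shares for every $u\in\mathcal U$.

If (4.1) is feasible, the tail is active. Since $T\ge8\Gamma$ and all shares are at least $1/\nu$, Lemma 2.4 gives, for each $t$, a point of $[-T,T]^2$ with

$$\pi^1_1-\pi^2_1\ge\frac1{4\nu^2}.$$

By (2.9), moving to a nearest grid point changes each share by at most $\omega^{-1}(2\nu/q)\le1/(16\nu^2)$. The grid is finite, so one grid point serves for a sequence $t\to0$. At this point the limiting shares differ by at least $1/(8\nu^2)$.

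Since $\exp(u_1)\le\exp(2T)$ on the grid, polynomially many digits of the limit points distinguish the two cases. The optimal sets are those of Lemma 4.2. ∎

For the logarithmic barrier, one query with constant accuracy is enough, and the reduction can be reversed.

**Theorem 4.2.** *Let $\bar X$ denote the limit point of the logarithmic central path.*

*(a) From (4.1) one can construct, in polynomial time, a problem (1.1) that satisfies Assumptions 1 and 2, has explicitly known primal and dual optimal sets, and has $x^a_{11}=1/2$. If (4.1) is infeasible, then $\bar X=X^a$. If (4.1) is feasible, then $\bar x_{11}\ge3/5$.*

*(b) From a rational problem (1.1) satisfying Assumption 1, a rational symmetric matrix $W$ and a rational number $\delta$, one can construct, in polynomial time, an instance of (4.1) that is feasible if and only if $\operatorname{trace}(W\bar X)\ge\delta$.*

**Proof.** (a) Take $P_1(0)$ with the tail (4.2). Interchanging the first two rows and columns maps it to $P_2(0)$ and preserves determinants. Hence $\pi^1_1=1-\pi^2_1$. If (4.1) is infeasible, Lemma 4.2 gives $\pi^1_1\to1/2$, and so $\bar X=X^a$.

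Suppose that (4.1) is feasible. The matrix $X^1(0,t)$ maximizes

$$\ln(d_1-z^2/t)+\ln d_2+\ln z+\ln\det G.$$

Stationarity in $d$ gives $d_1-z^2/t=d_2$. The derivative of $\ln\det G$ along $\xi^*$ is nonnegative, so stationarity in that direction gives $2z/(td_2)\ge1/z$. Thus $d_1\ge3d_2/2$, which means that $d_1\ge3/5$.

(b) Let $f(\mu)=\operatorname{trace}(WX(\mu))-\delta$, and let $f_0$ be its limit. The graph of $f$ is defined by primal and dual feasibility and the equation $XS=\mu I$. Hence (Q) applies to the set $\{f_0\}$. Writing $\hat c_i=2^{-2^i}$, we obtain a polynomially bounded $l$ such that $f_0=0$ or $|f_0|>2\hat c_l$.

The number $\hat c_l$ is defined by $l$ quadratic equations. Hence (Q) also applies to the nonempty interval of those $\mu_0>0$ for which $|f(\mu)-f_0|\le\hat c_l$ on $(0,\mu_0]$. This interval therefore contains $\hat c_q$ for a polynomially bounded $q>l$. Both $l$ and $q$ can be taken to be fixed polynomials in the input length. It follows that

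$$f_0\ge0\quad\Longleftrightarrow\quad f(\hat c_q)\ge-\hat c_l.\tag{4.4}$$

We generate these constants by a primal-dual system, an idea taken from [21]. Impose $c_0=1/2$, $\alpha_q=1$,

$$\begin{pmatrix}1&c_i\\c_i&c_{i+1}\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\alpha_{i+1}&\alpha_i/2\\\alpha_i/2&\beta_i\end{pmatrix}\succeq0,\qquad i=0,\dots,q-1,$$

and $c_q\le\alpha_0/2-\sum_i\beta_i$. The second family of inequalities gives $\alpha_{i+1}\hat c_{i+1}\ge\alpha_i\hat c_i-\beta_i$. Summation yields $c_q\le\hat c_q$, and the first family then forces $c_i=\hat c_i$ for all $i$. The system is solvable, with $\alpha_i=2\alpha_{i+1}\hat c_i$ and $\beta_i=\alpha_{i+1}\hat c_i^2$.

Now add the constraints of (1.1) and (1.2), together with

$$\operatorname{trace}(CX)-b^Ty=nc_q,\qquad\det(X\oplus S)^{1/(2n)}\ge c_{q-1},\qquad\operatorname{trace}(WX)-\delta\ge-c_l.$$

The determinant inequality has a standard semidefinite representation of polynomial size; see Ben-Tal and Nemirovski [4, Sec. 4.2].

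The first two of these constraints say that the eigenvalues of $X^{1/2}SX^{1/2}$ have arithmetic mean $\hat c_q$ and geometric mean at least $\hat c_q$. They hold exactly when $XS=\hat c_qI$, that is, at the central point with $\mu=\hat c_q$. By (4.4), the whole system is feasible if and only if $f_0\ge0$. ∎

## 5. The case of general cones

A cone is called *proper* if it is closed, convex and pointed and has nonempty interior. We consider the minimization of a linear function over an affine section of such a cone. The section is assumed to meet the interior, and the optimal set is assumed to be nonempty and bounded. Barriers and central paths are defined as before.

**Theorem 5.1.** *Let $\mathcal K$ be a proper semialgebraic cone. The cone $\mathcal K\times\mathcal K\times\mathbb R_+$ has a self-concordant barrier for which every central path converges to a point determined by the optimal set if and only if $\mathcal K$ is polyhedral.*

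**Proof.** If $\mathcal K$ is polyhedral, take the logarithmic barrier of the facet inequalities and apply the result for linear programming [1].

Suppose that $\mathcal K$ is not polyhedral. Klee [12] proved that a convex body is a polytope if all its two-dimensional sections through a fixed interior point are polygons. Applied to a base of $\mathcal K$, this gives a nonpolyhedral three-dimensional section $\mathcal K_3$ that meets the interior of $\mathcal K$. The boundary of a base of $\mathcal K_3$ is a finite union of points and analytic arcs. It therefore contains an arc with nonzero curvature.

Take two points of this arc. Choose coordinates $(\alpha,\zeta,v)$ in which they are $(1,0,0)$ and $(0,0,1)$, with tangent planes $v=0$ and $\alpha=0$. In the section $\alpha+v=1$, the upper and lower boundaries are at distance $\Theta(\sqrt v)$ from the line $\zeta=0$ near the first point, and at distance $\Theta(\sqrt\alpha)$ near the second. Between the two points these distances are positive. After scaling $\zeta$, there is thus a constant $c\in(0,1]$ such that

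$$\{\alpha,v\ge0,\ \zeta^2\le c^2\alpha v\}\subseteq\mathcal K_3\subseteq\{\alpha,v\ge0,\ \zeta^2\le\alpha v\}.$$

Any $\nu$-self-concordant barrier for $\mathcal K\times\mathcal K\times\mathbb R_+$ restricts to one for $\mathcal K_3\times\mathcal K_3\times\mathbb R_+$. Let $\preceq$ be the order defined by the latter cone. Take $p=2$ and $k=1$, and replace (2.4) by

$$X_1=\big((d_1,z,v),(d_2,0,v),z\big),\qquad X_2=\big((d_1,0,v),(d_2,z,v),z\big).$$

Let $X_0$ have zero in both middle positions.

Properties (2.1) and (2.2) hold for every proper cone. Property (2.3) holds for the coordinates $d_1$ and $d_2$ and for the last coordinate, because each is nonnegative on the cone and its coordinate direction belongs to the cone. Inequality (2.6) is unchanged, and (2.7) holds when $z^2\le c^2\epsilon^2d_iv$. Feasible points still satisfy $z^2\le d_iv$.

The proofs of Lemmas 2.1 and 2.2 use only these properties. In the proof of Lemma 2.3, take $\theta=c/(2p)$, and take $\epsilon=1/c$ in the first use of (2.7). Only the value of $\Gamma$ changes. Lemma 2.4 and the limiting argument of Theorem 2.1 now give two problems with the same optimal set and different accumulation points. ∎

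Semialgebraicity was used only to find a curved arc. The negative conclusion therefore also holds for the exponential cone and for the three-dimensional power cones with any exponent in $(0,1)$.

## 6. Summary and discussion

The correction term found by Sporre and Forsgren [19] reflects a property of the semidefinite cone itself. For $n\ge4$, no self-concordant barrier has limit points determined by the optimal sets. Reducing the discrepancy to a factor $1+\epsilon$, with $0<\epsilon\le1$, takes a parameter of order $n^2/\epsilon$. Exact convergence to the analytic center is compatible with (1.3a), but not with (1.3a) and (1.3b) together.

The results also explain why the matrix $M_0$ is hard to obtain. In the instances of Theorem 4.2(a), the optimal partition is known, and the limit problem of [19] is a convex minimization over a segment. Its solution nevertheless decides an arbitrary semidefinite feasibility problem. By Theorem 4.2, the limit point of the logarithmic path can be compared with rational thresholds in polynomial time if and only if semidefinite feasibility can be decided in polynomial time.

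Some limitations should be noted. The lower bounds do not cover barriers that are adapted to the problem data. The barriers of Section 3 are not logarithmically homogeneous, and no rate is claimed for the convergence in Theorem 3.1. We have not determined the best constants in Corollary 3.1, nor whether Theorem 5.1 holds for all proper cones.
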